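# Exact Linear Relaxations of Binarised Non-Convex Integer Quadratic Programs with Fixed Coefficient Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Binary expansion is the usual first step in convexifying a non-convex integer quadratic program, and it is known that it can also improve bounds. We ask whether it can close the whole gap at a level of lift-and-project that does not grow with the number of bits. We consider programs with linear equations and bounds $0\le x_i\le 2^{r_i}-1$. For every rational matrix of quadratic coefficients, convex or not, and every integer constraint matrix, we prove that one level of the Sherali–Adams hierarchy, applied to the bits, is exact for all linear costs, all integer right-hand sides and all numbers of bits. No semidefinite constraint is needed. The proof uses compactness and gives no estimate of the level. We also show that the statement fails for cubic objectives, for quadratic equations, and for linear inequalities that are not given binarised slack variables.

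**Keywords:** non-convex integer quadratic programming, binary expansion, Sherali–Adams hierarchy, copositive matrices

## 1 Introduction

A bounded integer variable can be replaced by the bits of its binary representation. In quadratic programming this is done mainly for the sake of convexification, since multiples of $z^2-z$ can be added to the objective whenever $z$ is a bit [5, 12].

Galli and Letchford [12, Section 5] noticed that the substitution has a second effect. It never weakens the basic semidefinite bound, and for $\min\{x^2-3x: x\in\{0,1,2,3\}\}$ it raises that bound from $-9/4$ to the optimal value $-2$. This instance is convex and has two bits. The substitution is needed, however, for non-convex instances, and the number of bits can be large. Is there a relaxation of fixed strength that becomes exact after binary expansion, for a non-convex objective and any number of bits?

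There are reasons to expect a negative answer. If two variables interact, then so do all of their bits, which rules out arguments based on tree-width. Moreover, as the number of bits grows, the problem approaches a continuous non-convex one, for which sum-of-squares certificates can fail to exist in every degree.

We show that the answer is nevertheless positive, provided that the rational matrix of quadratic coefficients and the integer matrix of the linear equations are held fixed. A fixed level of the Sherali–Adams hierarchy is then exact, whatever the linear costs, the right-hand sides and the numbers of bits. It follows that every rational copositive form has a certificate of non-negativity of bounded degree in the bits. It also follows that the convex hull of the graph of the quadratic form over the feasible points has a linear formulation of size polynomial in the number of bits. We prove that the level exists, but we do not bound it.

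Section 2 discusses earlier work, and Section 3 states the theorem. In Section 4 we give a condition on individual feasible points that makes the relaxation exact. In Section 5 we show that this condition holds once a bounded number of bits have been fixed. Section 6 shows that several natural extensions are false, and Section 7 concludes.

## 2 Literature Review

We discuss binary expansion in Subsection 2.1, hierarchies in Subsection 2.2, and problems with few variables in Subsection 2.3.

### 2.1 Binary expansion

For linear problems, the effect of binarisation on disjunctions and split cuts is studied in [1, 8, 21]. For quadratic problems, Billionnet *et al.* [5] use it to obtain convex reformulations. The observation in [12] was pursued by Galli, Letchford and Grainger [13], who show that bit representation can improve both linear and semidefinite relaxations. Dür and Sotirov [9] compare the semidefinite relaxations arising from one-hot, binary and ternary encodings. These are the closest works to ours. They compare bounds, and do not establish exactness for arbitrarily many bits.

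### 2.2 Hierarchies of relaxations

The hierarchies of Sherali and Adams [22] and Lasserre [17] are exact once the level exceeds the number of binary variables, and the second is at least as strong as the first [18]. A bounded level suffices when the tree-width is bounded [23]. Bienstock and Muñoz [4] combine this fact with binary expansion to obtain approximate linear formulations of polynomial problems. In the other direction, Grigoriev [15] proved that a single knapsack equation can require a linear level; see also [19].

### 2.3 Problems with few variables

Lokshtanov [20] showed that integer quadratic programming is fixed-parameter tractable in the number of variables and the largest matrix entry. Ari and Hildebrand improved the running time [2], and gave a polynomial-time algorithm for bounded problems in fixed dimension [3]. These results do not say whether any standard relaxation is exact, and we do not improve their running times. For one variable, the convex hull of the points $(x,x^2)$ has an extended formulation of size linear in the number of bits [6].

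## 3 The Relaxation and the Main Theorem

We consider instances of the form

$$f^*=\min\left\{f(x)=x^TQx+c\cdot x:\ Ax=b,\ 0\le x\le u,\ x\in\mathbb Z^n\right\},\tag{1}$$

where $u_i=2^{r_i}-1$, and $f^*=+\infty$ if the instance is infeasible. We substitute $x_i=\sum_{t<r_i}2^tz_{it}$ and call $t$ the *place* of the bit $z_{it}$. Bits in other places are taken to be zero.

### 3.1 The Sherali–Adams relaxation

A *pattern* is a product of factors $z_{it}$ or $1-z_{it}$. A *local distribution of level $d$* is a linear functional $\mathbb E$ on the polynomials of degree at most $d$ over the 0-1 cube, such that $\mathbb E[1]=1$ and $\mathbb E[h]\ge0$ for every pattern $h$ with at most $d$ factors. It defines consistent probability distributions, denoted by $\mathbb P$, on all sets of at most $d$ bits. Conditioning on the values of $j$ bits gives a local distribution of level $d-j$.

The *level-$d$ relaxation* minimises $\mathbb E[f]$ over the local distributions of level $d$ that satisfy

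$$\mathbb E[h\,(Ax-b)]=0\qquad\text{for all patterns }h\text{ with fewer than }d\text{ factors}.$$

For fixed $d$ and $A$, this is a linear program of size $O((r_1+\dots+r_n)^d)$.

### 3.2 The theorem and two consequences

**Theorem 1** *Let $Q$ be a rational symmetric matrix, not necessarily positive semidefinite, and let $A$ be an integer matrix, possibly with no rows. There is an integer $d=d(Q,A)$ such that the level-$d$ relaxation of (1) has optimal value $f^*$ for every real $c$, every integer $b$ and all $r_1,\dots,r_n$.*

Linear inequalities with integer data, including upper bounds of other forms, can be accommodated by adding integer slack variables and expanding these as well. The enlarged matrices do not depend on the right-hand sides.

**Corollary 1** *For fixed rational $Q$ and integer $A$, there is a $d$ such that the level-$d$ relaxation always projects onto*

$$\operatorname{conv}\{(x,\,x^TQx):\ x\text{ is feasible for (1)}\}.$$

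**Proof.** Every linear function of $(x,x^TQx)$ is a positive multiple of some $x^TQ'x+c\cdot x$ with $Q'\in\{Q,-Q,0\}$. Take the largest of the three levels. □

**Corollary 2** *For every rational copositive matrix $Q$ there is a $d$ such that, for all $r_1,\dots,r_n$, the function $x^TQx$ is a non-negative combination of patterns with at most $d$ factors.*

**Proof.** Apply Theorem 1 with $c=0$ and no equations, and then linear programming duality. □

**Example 1:** The Horn form $(x_1+\dots+x_5)^2-4\sum_ix_ix_{i+1}$, with indices modulo 5, is copositive. It is not the sum of a positive semidefinite form and a form with non-negative coefficients [16].

Suppose that it were a sum of squared polynomials in $x$, each multiplied by a product of factors $x_i$ and $u_i-x_i$. The lowest-degree parts of the summands are non-negative on the orthant, so they cannot cancel. Those of degree two are squares or positive multiples of some $x_ix_j$, and they would add up to the form. This is impossible, so no certificate of this kind exists in any degree. By Corollary 2, there is a certificate of bounded degree in the bits, and it uses no squares. □

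### 3.3 Handling the equations

We first replace the equations with conditions on neighbouring bits. Let $\Delta\ge1$ bound the 1-norms of the rows of $A$, and let $\mu$ be the least integer with $2^\mu>6\Delta$.

**Proposition 1** *Each instance has a family of tests, each depending only on the bits in $\mu$ consecutive places, with the following properties.*

- *A point that passes all tests satisfies $Ax=b$.*
- *If $d\ge n(2\mu+1)$, every solution of the level-$d$ relaxation passes each test with probability one.*

*In particular, at such a level the relaxation is infeasible whenever the instance is.*

**Proof.** Fix a row $A_j$, and let $z_t$ be the vector of bits in place $t$. Put

$$R_t=A_j\lfloor x/2^t\rfloor-b_j/2^t,$$

and let $\bar R_t\in[-2^{\mu-1},2^{\mu-1})$ be congruent to $R_t$ modulo $2^\mu$. Then $\bar R_t$ depends only on places $t,\dots,t+\mu-1$. Test $t$ is the condition $|\bar R_t|\le\Delta(1-2^{-t})$. For all large $t$ it is always passed, and $\bar R_t=R_t$.

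Put $\eta_t=2\bar R_{t+1}+A_jz_t-\bar R_t$. Since $R_t=2R_{t+1}+A_jz_t$, we have

$$R_t-\bar R_t=\sum_{t'\ge t}2^{t'-t}\eta_{t'}.$$

If test $t+1$ is passed, then $|2\bar R_{t+1}+A_jz_t|\le3\Delta<2^{\mu-1}$, and so $\eta_t=0$. A point that passes all tests therefore has $R_0=\bar R_0=0$.

For the second property we use downward induction on $t$. Let $h$ be a pattern on places $t,\dots,t+\mu-1$ that fails test $t$, and let $\bar R$ be the value of $\bar R_t$ on it. By induction, $\mathbb E[h\eta_{t'}]=0$ for all $t'\ge t$. Hence

$$0=\mathbb E[h(A_jx-b_j)]=2^t\bar R\,\mathbb E[h]+\mathbb E[h\,A_j(x\bmod 2^t)].$$

The last term has absolute value at most $\Delta(2^t-1)\mathbb E[h]$, whereas $2^t|\bar R|>\Delta(2^t-1)$. So $\mathbb E[h]=0$.

Finally, given a solution of the relaxation, draw the places in increasing order, each conditionally on the preceding $\mu-1$. The resulting point passes all tests, so the instance is feasible. □

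## 4 From Feasible Points to the Relaxation

In this section we split the objective into terms that depend on few bits. We then show that the relaxation is exact if, at each feasible point, every negative term is heavily outweighed by a positive one. The instance is assumed to be feasible, and $|\cdot|$ denotes the maximum norm.

### 4.1 Splitting the objective

Let $N\ge4$ be a power of two and put $B=N^{2n}$. By *digit $k$* we mean the vector of $k$th base-$B$ digits of $x$. The *state at position $k$* consists of digits $k-1$ and $k$.

Fix a *centre* $p\in\mathbb R^n$ and put $y=x-p$. We round $y$ at each scale $B^k$ by simultaneous Diophantine approximation. As in Frank and Tardos [11], the purpose is to make small linear forms vanish exactly. For $k\ge1$, let

$$\theta_k=B^{-k}\left(B^{k-1}\lfloor x/B^{k-1}\rfloor-p\right).$$

Let $q_k$ be the least positive integer for which $q_k\theta_k$ is within $1/N$ of an integer vector $v_k$. By Dirichlet's theorem, $q_k\le N^n$. Define

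$$y_0=y,\qquad y_k=\frac{B^k}{q_k}v_k,\qquad \epsilon_k=\frac{B^k}{q_kN},\qquad \zeta_k=y_k-y_{k+1}.$$

Since $B\ge N^{n+1}$, we have for $k\ge1$

$$y_k\in N\epsilon_k\mathbb Z^n,\qquad |y-y_k|\le2\epsilon_k,\qquad \epsilon_{k+1}\ge N\epsilon_k.\tag{2}$$

Both $q_k$ and $y_k-B^k\lfloor x/B^k\rfloor$ depend only on digit $k-1$. Hence $\zeta_k$ depends only on the state at $k$. For $k\ge1$ we call $\zeta_k/B^k$ the *label* of position $k$. Labels have norm at most $B$ and denominator at most $N^{2n}$, so their number is bounded by some $W=W(n,N)$.

Take $K$ so large that digits $0,\dots,K$ contain all bits and $y_{K+1}$ is identically zero. Then $x=p+\sum_{k=0}^K\zeta_k$. With $g=2Qp+c$ and an extra symbol $*$, put

$$T_{**}=f(p)-f^*,\qquad T_{k*}=T_{*k}=\tfrac12\,g\cdot\zeta_k,\qquad T_{kl}=\zeta_k^TQ\zeta_l.$$

Summing over the ordered pairs $\mathbf k$ from $\{*,0,\dots,K\}$, we obtain the identity

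$$f(x)-f^*=\sum_{\mathbf k}T_{\mathbf k}(x).\tag{3}$$

### 4.2 Balanced points

Suppose that at most $s-2$ positions, including position 0, are *marked*. Let $\delta$ be the distance in the path $0,1,\dots,K$ after the marked positions and $*$ have been identified to a single point. For pairs, define

$$D\big((k,l),(k',l')\big)=\min\{\delta(k,k')+\delta(l,l'),\ \delta(k,l')+\delta(l,k')\}.$$

This satisfies the triangle inequality. At most $(s(2L+1)+1)^2$ pairs lie within distance $L$ of a given pair. Choose $\Gamma=\Gamma(s)>1$ so large that

$$\sum_{L\ge0}(s(2L+1)+1)^2\,(16^s/\Gamma)^{1+L}\le1.\tag{4}$$

We call a point $x$ *balanced* if, whenever $T_{\mathbf k}(x)<0$, there is a pair $\mathbf l$ with

$$T_{\mathbf l}(x)\ge\Gamma^{1+D(\mathbf k,\mathbf l)}\,|T_{\mathbf k}(x)|.$$

The proof of the next proposition glues local distributions along a path, as in [23]. It can be viewed as a weighted form of the simulation of resolution by the Sherali–Adams system [7].

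**Proposition 2** *There is a number $d_1(n,N,s)$ with the following property. Suppose that $B\ge\Gamma$, and that $\mathcal X$ is the set of points passing some tests, each of which depends on a single state. Let $\mathbb E$ be a local distribution of level at least $d_1$ that passes each test with probability one. If all points of $\mathcal X$ are balanced, then $\mathbb E[f]\ge f^*$.*

**Proof.** Put $w=W+3s$, and let $d_1$ be the largest number of bits that $2w+2$ states can contain.

Fix a pair $\mathbf k$, and an assignment $E$ to its states such that $\mathbb P(E)>0$ and $T_{\mathbf k}=-\tau<0$ on $E$. Call $\mathbf l$ a *hit* if $T_{\mathbf l}\ge\Gamma^{1+D(\mathbf k,\mathbf l)}\tau$. We claim that

$$1\le\sum_{\mathbf l}16^{s(1+D(\mathbf k,\mathbf l))}\ \mathbb P(\mathbf l\text{ is a hit}\mid E).\tag{5}$$

This is clear if the constant term $(*,*)$ is a hit, so suppose that it is not.

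*Generating a point.* Call the marked positions and the positions in $\mathbf k$ *anchors*. List all positions as $k_1,k_2,\dots$ in order of distance from the nearest anchor. We generate their states in this order, while keeping a memory of some earlier states. At step $j$, we draw the state at $k_j$ from $\mathbb P$, conditioned on $E$ and on the memory, and add it to the memory. After every $w$th step we purge the memory, keeping only:

- the anchors;
- the positions with a neighbour that has not yet been generated;
- for each label, the highest generated position that carries it.

The generated positions form at most $s$ intervals. So at most $w$ states survive a purge, and the memory never holds more than $2w$.

When a state is drawn, its generated neighbours are in memory, so overlapping digits agree. The states therefore fit together into a point of $\mathcal X$ that satisfies $E$. This point is balanced, so it has a hit.

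*Comparing probabilities.* By an *itinerary* for step $j$, we mean the list of the sets of positions kept in the purges before that step. There are at most $j/w$ such purges, each with at most $2^{2w}$ outcomes, so there are at most $4^j$ itineraries.

An itinerary determines the set of positions in memory just after step $j$. For any assignment $\omega$ to these positions,

$$\Pr(\text{the itinerary is followed and the memory holds }\omega)\le\mathbb P(\omega\mid E).\tag{6}$$

This follows by induction. Drawing a state multiplies both sides by the same conditional probability. A purge sums the right-hand side over all values of the forgotten states, and the left-hand side over some of them.

*Locating a hit.* Let $j$ be the first step at which there is a hit with both entries in $\{*,k_1,\dots,k_j\}$. By symmetry it has the form $(k_j,l)$. If $l$ is neither $*$ nor an anchor, replace it by the highest generated position $l'$ with the same label. This multiplies the term by $B^{l'-l}$ and increases the distance from $\mathbf k$ by at most $l'-l$. Since $B\ge\Gamma$, we still have a hit.

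Thus there is a hit $(k_j,l)$ in which $l$ is either $*$ or in memory. By (6),

$$1\le\sum_j4^j\sum_l\mathbb P\big((k_j,l)\text{ is a hit}\mid E\big).$$

The distance from $k_j$ to the nearest anchor is at most $D=D(\mathbf k,(k_j,l))$. Hence $j\le s(2D+1)$, and (5) follows.

*Summing up.* Write $T^+$ and $T^-$ for positive and negative parts. Multiply (5) by $\tau\,\mathbb P(E)$, apply Markov's inequality to each hit, and sum over $E$. This gives

$$\mathbb E[T^-_{\mathbf k}]\le\sum_{\mathbf l}(16^s/\Gamma)^{1+D(\mathbf k,\mathbf l)}\ \mathbb E[T^+_{\mathbf l}].$$

Summing over $\mathbf k$ and using (4), we obtain $\sum_{\mathbf k}\mathbb E[T^-_{\mathbf k}]\le\sum_{\mathbf l}\mathbb E[T^+_{\mathbf l}]$. The result now follows from (3). □

## 5 Proof of the Main Theorem

Suppose that Theorem 1 fails for some $Q$ and $A$. By Proposition 1, for each large $d$ there is then a feasible instance with a level-$d$ solution satisfying $\mathbb E[f]<f^*$.

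We pass to an ultrapower of the reals [14], obtaining one such instance with $d$ infinitely large. Equivalently, each quantity below is a sequence indexed by $d$, and limits are taken along a fixed non-principal ultrafilter. Propositions 1 and 2 still apply, since they hold index by index.

A *standard* quantity is one that does not depend on the index, such as $n$, $Q$ or $A$. We write $v=O(w)$ if $|v|\le C|w|$ for some standard $C$. We write $v=o(w)$ or $v\ll w$ if this holds for every standard $C>0$. If $v=O(w)$ and $w=O(v)$, then $v$ and $w$ have the same *order*, written $v\asymp w$. A number $v=O(1)$ is *limited*, and $\operatorname{st}(v)$ is the standard real infinitely close to it.

### 5.1 Fixing some bits and choosing the centre

Let $V$ be the span, over the standard reals, of 1 and the entries of $u$, $b$ and $c$. Non-zero elements of different orders are linearly independent, so only finitely many orders occur in $V$. Let

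$$\sigma_1\gg\dots\gg\sigma_J=1$$

be positive elements of $V$ representing those orders that are not infinitesimal. Call a number *fixed* if it is limited or has the order of some $\sigma_j$, and *free* otherwise.

Put $s=J+2$, so that $s$ and $\Gamma$ are standard. The inequality

$$d\ge d_1(n,N,s)+nJ(2N+1)+n(2\mu+1)$$

holds for every standard $N$, and hence for some unlimited power of two. Fix such an $N$, and mark the positions $\lfloor\log_B\sigma_j\rfloor$, taking $K$ large enough to include them.

Consider the bits whose places are within $N$ of some $\log_2\sigma_j$. There are at most $nJ(2N+1)$ of them. Some assignment to these bits has positive probability and conditional objective value less than $f^*$. We condition on it.

Let $\mathcal X$ be the set of points that agree with this assignment and pass the tests of Proposition 1. Each of these conditions depends on a single state, since $\mu\le\log_2B$. By Proposition 2, we reach a contradiction if we can find a centre for which every point of $\mathcal X$ is balanced.

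**Proposition 3** *There is a centre $p$ with the following properties.*

- *The entries of $p$, $u-p$ and $b-Ap$ are fixed, and so is $g\cdot v$ for every standard $v$.*
- *For every $x\in\mathcal X$ and every standard rational vector $\ell$, the number $\ell\cdot(x-p)$ is zero or free.*

**Proof.** It suffices to consider integer $\ell$. Let $x^0$ be any point with the prescribed bits, and put $M_j=2^{\lfloor\log_2\sigma_j+N\rfloor+1}$. Then $M_j\gg\sigma_j$. For each $x\in\mathcal X$, the vector $x-x^0$ is congruent modulo $M_j$ to a vector that is $o(\sigma_j)$. When $j=J$, the latter vector is zero.

Start with $p=0$ and perform the following step for $j=1,\dots,J$. Just before the last step, round $p$ to an integer vector.

Let $\Lambda$ be the group of standard integer vectors $\ell$ for which $\ell\cdot(x^0-p)$ is congruent modulo $M_j$ to a number $\nu(\ell)=O(\sigma_j)$. This number is unique and additive in $\ell$. Hence there is a standard real vector $\pi$ with $\operatorname{st}(\nu(\ell)/\sigma_j)=\ell\cdot\pi$ for all $\ell\in\Lambda$. Replace $p$ with $p'=p+\sigma_j\pi$.

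Suppose that $x\in\mathcal X$ and $\ell\cdot(x-p')=O(\sigma_j)$. Then $\ell\in\Lambda$ and $\ell\cdot(x-p)=\nu(\ell)+o(\sigma_j)$. Therefore $\ell\cdot(x-p')=o(\sigma_j)$. So no such form has order $\sigma_j$, and this remains true, because later changes to $p$ are $o(\sigma_j)$.

In the last step, $\nu(\ell)$ is a standard integer and there are no error terms. So every limited form becomes exactly zero. This proves the second property.

Each number in the first property is an element of $V$ plus a limited number, and is therefore fixed. □

From now on we fix this centre and a point $x\in\mathcal X$, and put $y=x-p$. The entries of $Ay=b-Ap$ are fixed, but also zero or free. Hence $Ay=0$.

### 5.2 Layers and blocks

The non-zero numbers $\ell\cdot y$, for standard rational $\ell$, take $m\le n$ different orders, represented by free numbers $\rho_1\gg\dots\gg\rho_m>0$. Since $y=O(\sigma_1)$, we have $\rho_1\ll\sigma_1$.

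The conditions $\ell\cdot y=0$ and $\ell\cdot y=O(\rho_a)$ define a chain of rational subspaces. Take a basis adapted to this chain, and group the dual basis accordingly. This gives standard rational subspaces with

$$\mathbb R^n=E_0\oplus E_1\oplus\dots\oplus E_m,\qquad y=y^1+\dots+y^m,\qquad y^a\in E_a,\quad |y^a|\asymp\rho_a.$$

We call $y^a$ a *layer*, and put $\xi_a=\operatorname{st}(y^a/\rho_a)$. Every non-zero rational combination of the basis forms belonging to $E_a$ has order $\rho_a$ at $y$. Consequently,

$$\xi_a\text{ lies in no proper rational subspace of }E_a.\tag{7}$$

It follows that, if $a\ge1$ is the first index for which a standard rational $\ell$ is non-zero on $E_a$, then $\ell\cdot y\asymp\rho_a$, with the sign of $\ell\cdot\xi_a$. In particular, $A$ vanishes on $E_1,\dots,E_m$.

We next locate the layers among the $\zeta_k$. Write $y_k^a$ and $\zeta_k^a$ for components in $E_a$. By (2), for $k\ge1$ we have $y^a_k=y^a+O(\epsilon_k)$, and $y_k^a$ is either zero or of order at least $N\epsilon_k$. In particular, all components in $E_0$ vanish.

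For $a\ge1$, let $k_a$ be the largest $k$ with $y_k^a\ne0$. Then $\rho_a=O(\epsilon_{k_a+1})$, and $\epsilon_{k_a}=O(\rho_a/N)$ if $k_a\ge1$. Using (2) again, we obtain $k_a=\log_B\rho_a+O(1)$ and

$$\zeta^a_k=\begin{cases}0&\text{if }k>k_a,\\ y^a+o(\rho_a)&\text{if }k=k_a,\\ O(\rho_aN^{k-k_a})&\text{if }k<k_a.\end{cases}\tag{8}$$

Expanding the objective by layers gives $f(x)-f^*=\sum_{a,a'\in\{*,1,\dots,m\}}F_{aa'}$, where

$$F_{**}=f(p)-f^*,\qquad F_{a*}=F_{*a}=\tfrac12\,g\cdot y^a,\qquad F_{aa'}=(y^a)^TQy^{a'}.$$

We call these summands *blocks*, and regard $aa'$ and $a'a$ as the same block. We discard any block that is identically zero as a function on $E_1\times\dots\times E_m$.

Let $\gamma_a$ be the largest value of $|g\cdot v|$ over a standard basis of $E_a$. This is a fixed number. Define the *sizes* of the blocks by

$$\|{**}\|=|F_{**}|,\qquad \|a{*}\|=\rho_a\gamma_a,\qquad \|aa'\|=\rho_a\rho_{a'}.$$

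Every block $\alpha$ satisfies $F_\alpha=O(\|\alpha\|)$. It is *good* if $\operatorname{st}(F_\alpha/\|\alpha\|)>0$, and *bad* otherwise. The *position* of $\alpha=aa'$ is $\mathbf k_\alpha=(k_a,k_{a'})$, where $k_*=*$.

### 5.3 Rescaling the layers

The layers have orders different from those of the data. They can therefore be stretched or shrunk without losing feasibility, and this is what replaces convexity in our argument.

Call numbers $\tilde\rho_1\gg\dots\gg\tilde\rho_m>0$ *admissible* if each $\tilde\rho_a$ stands in the same relation, $\ll$ or $\gg$, to each $\sigma_j$ as $\rho_a$ does. Let $\|\alpha\|^\sim$ be the size of $\alpha$ computed from these numbers.

**Proposition 4** *If $\alpha$ is bad and $\tilde\rho$ is admissible, there is a block $\beta\ne\alpha$ with $\|\alpha\|^\sim=O(\|\beta\|^\sim)$.*

**Proof.** Dividing $F_\alpha$ by its size and taking standard parts gives $\phi(\xi)\le0$, where $\xi=(\xi_1,\dots,\xi_m)$. Here $\phi$ is a non-zero standard polynomial on $E_1\times\dots\times E_m$ that is constant, linear, bilinear, or a quadratic form on one $E_a$.

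We claim that $\phi$ takes negative values arbitrarily close to $\xi$. Otherwise $\xi$ is a local minimiser with value zero. This is impossible in the first three cases. In the last case, $\xi_a$ would lie in the kernel of the form restricted to $E_a$. As $Q$ is rational, this kernel is a proper rational subspace, contrary to (7).

So choose standard $\tilde\xi_a\in E_a$ with $\phi(\tilde\xi)<0$, close enough to $\xi_a$ that its non-zero coordinates keep their signs. By (7), the remaining coordinates vanish on all of $E_a$. Since $E_a$ is rational, we can choose $\tilde y^a\in E_a$ such that $\tilde y^a-y^a$ is an integer vector and $\tilde y^a=\tilde\rho_a\tilde\xi_a+O(1)$.

Put $\tilde y=\sum_a\tilde y^a$ and $\tilde x=p+\tilde y$. Then $\tilde x$ is an integer vector and $A\tilde x=b$. For each coordinate $i$, either $y_i=\tilde y_i=0$, or these two numbers have the same sign and have orders $\rho_a$ and $\tilde\rho_a$ for some $a$. In the latter case, each of the fixed numbers $p_i$ and $u_i-p_i$ is either much larger than both or much smaller than both. Hence $\tilde x_i$ and $u_i-\tilde x_i$ have the same signs as $x_i$ and $u_i-x_i$.

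Thus $\tilde x$ is feasible, and $f(\tilde x)-f^*\ge0$. At $\tilde x$, block $\alpha$ is negative and of order $\|\alpha\|^\sim$. Some other block must compensate for it. □

A suitable choice of $\tilde\rho$ yields a much stronger conclusion about the original sizes.

**Proposition 5** *If $\alpha$ is bad, there is a block $\beta$ with $\|\beta\|\gg\Gamma^{D(\mathbf k_\alpha,\mathbf k_\beta)}\|\alpha\|$.*

**Proof.** We have $m\ge1$, since otherwise $F_{**}=f(x)-f^*\ge0$ and no block is bad.

By a *scale* we mean one of the numbers $\rho_a$, $\sigma_j$, or a non-zero $\gamma_a$. We regard block $aa'$ as the pair of scales $\{\rho_a,\rho_{a'}\}$, and block $a*$ as $\{\rho_a,\gamma_a\}$. Give $\rho_a$ the position $k_a$, and give each fixed scale the position $*$. Every fixed scale is limited or has the order of some $\sigma_j$, and the positions $\lfloor\log_B\sigma_j\rfloor$, including 0, are marked. Hence the positions of any two scales $\tau,\tau'$ are at distance

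$$\delta\le|\log_B(\tau/\tau')|+O(1).\tag{9}$$

Let $H$ be the logarithm of the smallest unlimited ratio of two scales. Call the $\sigma_j$ and the free scales of $\alpha$ *pivots*. For a free scale $\rho$, let $\rho^+$ be the smallest $\sigma_j$ above it, and let $\rho^-$ be the largest pivot not exceeding it. For a fixed scale $\tau$, put $\tilde\tau=\tau^-=\tau$. Now define

$$\tilde\rho_a=\sqrt{\rho_a\rho_a^+}\quad\text{if }\rho_a\text{ is a pivot},\qquad \tilde\rho_a=H^{m+1-a}\,\widetilde{\rho_a^-}\quad\text{otherwise}.$$

Thus the layers of $\alpha$ are stretched, and every other layer is placed just above the nearest pivot below it. By construction,

$$\text{if }\tau\ll\tau'\text{ are pivots or fixed scales, then }\tilde\tau'/\tilde\tau\text{ exceeds every standard power of }H.\tag{10}$$

So $\tilde\rho$ is admissible. Let $\beta$ be given by Proposition 4, and put $\Theta=\log(\|\beta\|/\|\alpha\|)$ and $D=D(\mathbf k_\alpha,\mathbf k_\beta)$. We show that

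$$\Theta\text{ is positive and unlimited, and }D\le3\Theta/\log B+O(1).\tag{11}$$

This suffices, since $\Gamma$ is standard and $\log B$ is unlimited.

*Case 1: some free scale $\rho'$ of $\beta$ has $(\rho')^-=\rho$, where $\rho$ is a free scale of $\alpha$.* Write $\alpha=\{\rho,\tau\}$ and $\beta=\{\rho',\tau'\}$. Cancelling $\tilde\rho$ in $\|\alpha\|^\sim=O(\|\beta\|^\sim)$ gives

$$\tilde\tau\le H^{O(1)}\,\widetilde{(\tau')^-}.$$

By (10), $\tau=O((\tau')^-)$, and so $\tau=O(\tau')$. We also have $\rho\le\rho'$. If both ratios $\rho'/\rho$ and $\tau'/\tau$ were limited, then $\beta$ would equal $\alpha$. Hence $\Theta=\log(\rho'/\rho)+\log(\tau'/\tau)$ is positive and unlimited. By (9), $D\le\Theta/\log B+O(1)$.

*Case 2: for every free scale $\rho'$ of $\beta$, the pivot $(\rho')^-$ is one of the $\sigma_j$.* Taking logarithms in $\|\alpha\|^\sim=O(\|\beta\|^\sim)$ gives

$$\Theta\ge\sum_{\rho'\in\beta}\log\frac{\rho'}{(\rho')^-}+\frac12\sum_{\rho\in\alpha}\log\frac{\rho^+}{\rho}-O(\log H).$$

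The sums run over free scales, with multiplicity. They contain at least one term, since $\alpha$ and $\beta$ are not both $**$. Each logarithm in the sums is much larger than $\log H$. So $\Theta\ge\Sigma/3$, where $\Sigma$ is the total of these logarithms. Joining each position to $*$ and applying (9) gives $D\le\Sigma/\log B+O(1)$. This proves (11). □

### 5.4 Completing the proof

It remains to show that $x$ is balanced. If there are no blocks, all terms $T_{\mathbf k}(x)$ vanish. Otherwise, define

$$\Phi(\mathbf k)=\max_\alpha\ \|\alpha\|\,\Gamma^{-D(\mathbf k,\mathbf k_\alpha)}.$$

By Proposition 5 and the triangle inequality, every bad block satisfies

$$\|\alpha\|\,\Gamma^{-D(\mathbf k,\mathbf k_\alpha)}=o(\Phi(\mathbf k)).\tag{12}$$

Expand $T_{\mathbf k}$, where $\mathbf k=(k,l)$, using $\zeta_k=\sum_a\zeta_k^a$. This gives a standard number of contributions, one for each ordered block $\alpha=aa'$ whose stars match those of $\mathbf k$. By (8), a contribution is zero unless $k\le k_a$ and $l\le k_{a'}$. In that case put $L=(k_a-k)+(k_{a'}-l)$, where a star contributes zero, and note that $L\ge D(\mathbf k,\mathbf k_\alpha)$. There are three possibilities:

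- If $L\ge1$, the contribution is $O(\|\alpha\|N^{-L})=O(\Phi(\mathbf k)(\Gamma/N)^L)=o(\Phi(\mathbf k))$.
- If $L=0$ and $\alpha$ is bad, it is $o(\Phi(\mathbf k))$ by (12).
- If $L=0$ and $\alpha$ is good, it equals $F_\alpha+o(\|\alpha\|)$, which is positive and of order $\|\alpha\|$.

Now suppose that $T_{\mathbf k}<0$. The list shows that $|T_{\mathbf k}|=o(\Phi(\mathbf k))$. Let $\beta$ attain the maximum in $\Phi(\mathbf k)$, and put $\mathbf l=\mathbf k_\beta$. By (12), $\beta$ is good. By the triangle inequality,

$$\Phi(\mathbf l)=\|\beta\|=\Gamma^{D(\mathbf k,\mathbf l)}\Phi(\mathbf k).$$

Applying the list to $\mathbf l$, we find that $T_{\mathbf l}$ is positive and of order $\|\beta\|$. Hence $T_{\mathbf l}\gg\Gamma^{D(\mathbf k,\mathbf l)}|T_{\mathbf k}|$, and $x$ is balanced.

Since $x\in\mathcal X$ was arbitrary, Proposition 2 shows that the conditional objective value is at least $f^*$. This contradicts Subsection 5.1 and proves Theorem 1. □

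## 6 Limits of the Theorem

We now show that the level must depend on $Q$, and that the theorem does not extend to the larger problem classes that one might try next.

### 6.1 Cubic objectives and quadratic equations

Lasserre's relaxation of order $k$ uses a normalised functional on polynomials of degree at most $2k$. The functional is non-negative on squares, and vanishes on those multiples of the equations that the degree permits. Since a pattern is its own square, it also gives a solution of the level-$k$ relaxation.

We use the following result of Grigoriev [15, 19]. If $k\ge1$, $\nu\ge2k+4$ and $k<\kappa<k+1$, then the order-$k$ relaxation of $w_1+\dots+w_\nu=\kappa$, $w\in\{0,1\}^\nu$, is feasible.

**Proposition 6** *With $r$ bits per variable, both hierarchies need level $\Omega(\sqrt r)$ to be exact on each of the following classes:*

1. *two variables and no equations, with $Q$ ranging over all integer matrices;*
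2. *the objective $x_1^2x_4-2x_1x_2x_3+x_2^2+c\cdot x$, with equations $x_3=b_1$ and $x_4=b_2$;*
3. *the feasibility problem $2x_1x_3-2x_2=b_1$, $x_3=b_2$.*

**Proof.** Let $k\ge3$, take a prime $\nu$ with $2k+4\le\nu\le4k+8$, and put $P=2\nu^2$. By Erdős and Turán [10], there are integers $0\le t_1,\dots,t_\nu<P$ whose differences $t_i-t_j$, for $i\ne j$, are all distinct. Put

$$\lambda=\sum_j2^{P-t_j},\qquad x_1=\sum_i2^{t_i}w_i,\qquad x_2=\sum_{i\ne j}2^{P+t_i-t_j}w_i.$$

Each bit of $x_1$ and $x_2$ is either zero or one of the $w_i$, and $\lambda x_1-x_2=2^P\sum_iw_i$.

Let $G=\lambda x_1-x_2-2^Pk$ and $\kappa=k+2^{-P-1}$. Grigoriev's functional induces one of order $k$ on the bits of $x_1$ and $x_2$, which vanishes on the multiples of $G-\frac12$. It gives $G(G-1)$ the value $-\frac14$, although this polynomial is non-negative at all integer points. This settles class 1.

For class 2, fix $x_3=\lambda$ and $x_4=\lambda^2$. For suitable $c$, the objective is then $G(G-1)$ up to a constant. For class 3, take $b_1=2^{P+1}k+1$ and $b_2=\lambda$. The instance is infeasible by parity, but the relaxation is feasible.

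In each case, any $r\ge2P+2$ suffices, and $2P+2=O(k^2)$. □

### 6.2 Inequalities without slack variables

The usual treatment of a linear inequality is to multiply it by every pattern with fewer than $d$ factors. This is not enough, even for one variable and a linear objective.

**Proposition 7** *If $1\le d<r/2-1$, this level-$d$ relaxation of $\min\{x:\ 2x\ge1,\ 0\le x<2^r,\ x\in\mathbb Z\}$ has value less than 1.*

**Proof.** Put $\eta=1/(r-d)$. For $0\le t<r$, let $x=2^t$ with probability $\eta/(2^{t+1}-1)$, and let $x=0$ with the remaining probability.

Only $x=0$ contributes negatively to $\mathbb E[h(2x-1)]$, and it contributes at least $-1$. If $x=0$ satisfies $h$, then so do at least $r-d$ of the points $2^t$, each of which contributes $\eta$. So all constraints hold. Finally, $\mathbb E[x]\le\eta(r/2+1)<1$. □

By Theorem 1, the same problem is solved at a fixed level once it is written as $2x-x'=1$ and $x'$ is expanded too.

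## 7 Conclusion

Binary expansion is usually applied to non-convex integer quadratic programs in order to make convexification possible. We have shown that, for a fixed rational objective matrix and a fixed integer system of left-hand sides, it also makes a linear relaxation of bounded level exact. The number of bits, the linear costs and the right-hand sides play no part in that level. Cubic objectives and quadratic equations lie beyond the reach of the result, and inequalities need binarised slack variables.

Our proof does not estimate $d(Q,A)$, and so it does not yet tell one which level to use. An explicit bound in terms of $n$ and the size of the matrix entries would be of interest, as would the smallest level for the Horn form. We have also left open the case in which continuous variables are present.

## References

[1] M. Aprile, M. Conforti & M. Di Summa (2021) Binary extended formulations and sequential convexification. arXiv:2106.00354.

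[2] C. Ari & R. Hildebrand (2026) Curvature batching for integer and mixed-integer quadratic programming. arXiv:2604.04851.

[3] C. Ari & R. Hildebrand (2026) Bounded integer quadratic programming through parallelepiped covers and discrete convic optimization. arXiv:2609.17889.

[4] D. Bienstock & G. Muñoz (2018) LP formulations for polynomial optimization problems. *SIAM J. Optim.*, 28, 1121–1150.

[5] A. Billionnet, S. Elloumi & A. Lambert (2012) Extending the QCR method to general mixed-integer programs. *Math. Program.*, 131, 381–401.

[6] Yu. Bogomolov, S. Fiorini, A. Maksimenko & K. Pashkovich (2015) Small extended formulations for cyclic polytopes. *Discr. Comput. Geom.*, 53, 809–816.

[7] S. Dantchev, B. Martin & M. Rhodes (2009) Tight rank lower bounds for the Sherali–Adams proof system. *Theor. Comput. Sci.*, 410, 2054–2063.

[8] S. Dash, O. Günlük & R. Hildebrand (2018) Binary extended formulations. arXiv:1801.01208.

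[9] M. Dür & R. Sotirov (2026) Many faces of integer semidefinite programming. arXiv:2611.19255.

[10] P. Erdős & P. Turán (1941) On a problem of Sidon in additive number theory, and on some related problems. *J. London Math. Soc.*, 16, 212–215.

[11] A. Frank & É. Tardos (1987) An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7, 49–65.

[12] L. Galli & A.N. Letchford (2011) Reformulating mixed-integer quadratically constrained quadratic programs. Manuscript.

[13] L. Galli, A.N. Letchford & D.J. Grainger. Using bit representation to improve LP relaxations of mixed-integer quadratic programs; and Bit representation can improve SDP relaxations of mixed-integer quadratic programs. Preprints.

[14] R. Goldblatt (1998) *Lectures on the Hyperreals.* New York: Springer.

[15] D. Grigoriev (2001) Complexity of Positivstellensatz proofs for the knapsack. *Comput. Complexity*, 10, 139–154.

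[16] M. Hall & M. Newman (1963) Copositive and completely positive quadratic forms. *Proc. Camb. Phil. Soc.*, 59, 329–339.

[17] J.B. Lasserre (2001) An explicit exact SDP relaxation for nonlinear 0-1 programs. In *Proc. IPCO VIII*. Berlin: Springer.

[18] M. Laurent (2003) A comparison of the Sherali–Adams, Lovász–Schrijver, and Lasserre relaxations for 0-1 programming. *Math. Oper. Res.*, 28, 470–496.

[19] T. Lee, A. Prakash, R. de Wolf & H. Yuen (2016) On the sum-of-squares degree of symmetric quadratic functions. arXiv:1601.02311.

[20] D. Lokshtanov (2015) Parameterized integer quadratic programming: variables and coefficients. arXiv:1511.00310.

[21] J.H. Owen & S. Mehrotra (2002) On the value of binary expansions for general mixed-integer linear programs. *Oper. Res.*, 50, 810–819.

[22] H.D. Sherali & W.P. Adams (1990) A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discr. Math.*, 3, 411–430.

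[23] M.J. Wainwright & M.I. Jordan (2004) Treewidth-based conditions for exactness of the Sherali–Adams and Lasserre relaxations. Technical Report 671, University of California, Berkeley.
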